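# A SHORT CONVERGENCE PROOF FOR STAGE II OF STRONG UNDER EXPLICIT SAMPLING AND RADIUS RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

STRONG is a response-surface method for simulation optimization due to Chang, Hong, and Wan (2007). Their main theorem asserts that the gradient tends to zero along the iterates of its second stage. Their description leaves open the experimental designs, the allocation of observations and the initial radius of the sub-algorithm, and the assertion is false for some ways of making these choices. This paper puts one enforceable condition on each choice and gives a short proof of the full conclusion, with probability one. The assumptions on the problem are the original ones: a smooth response bounded below, bounded derivatives and model Hessians, and normal noise of bounded variance. The main algorithm keeps its fixed sample sizes and its $t$-test. Counterexamples show that none of the three conditions can simply be omitted.

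## 1 INTRODUCTION

This paper gives an elementary convergence proof for the Stochastic Trust Region Gradient-Free Method (STRONG) of Chang, Hong, and Wan (2007), hereafter CHW. The problem is

$$\min_{x\in\mathbb R^p} g(x),$$

where a simulation run at $x$ returns $g(x)+\varepsilon_x$. Runs use independent random numbers, and:

1. given all earlier runs, $\varepsilon_x\sim N(0,\sigma_x^2)$;
2. $\sigma=\sup_x\sigma_x$ is finite but need not be known.

In Stage II, STRONG first attempts a move with a fixed number of observations. If the attempt fails, a sub-algorithm samples more heavily until it finds a move. Theorem 4 of CHW states that $\|\nabla g\|\to0$ either along the main iterates or along a last call of the sub-algorithm.

That statement does not hold for every implementation that CHW's description permits. What is proved here is its full conclusion, for every implementation satisfying Conditions 1–3 below. The conditions restrict only choices that CHW leave open. They can be met for every admissible problem and all parameter values, without knowing $g$ or $\sigma$. No result of CHW is used.

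Section 2 reviews earlier proofs. Section 3 specifies the algorithm and proves the theorem, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 CONVERGENCE PROOFS FOR STOCHASTIC TRUST REGION METHODS

### 2.1 Response-Surface Methods

CHW state their theorem without proof, after three auxiliary theorems on model reduction, quadratic model error and success of the sub-algorithm. The use of summable test levels is their idea. Chang and Wan (2009) treat more general noise. Chang, Hong, and Wan (2013) prove convergence of a revised algorithm with prescribed sample growth in its inner loop. No claim is made here about that algorithm, and its proof has not been compared line by line with the present one.

### 2.2 Random Models and Adaptive Sampling

Bandeira, Scheinberg, and Vicente (2014) consider exact function values and random models. They prove in turn that the radius tends to zero, that $\liminf\|\nabla g\|=0$, that the radii are summable where the gradient is large, and that $\|\nabla g\|\to0$. Chen, Menickelly, and Scheinberg (2018) and Dzahini, Shashaani, and Cartis (2026) follow this plan with noisy values. The summation of radii in Section 3.6 comes from Lemmas 4.1–4.2 and Theorem 4.3 of the first of these papers, and is reproved there.

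A second approach makes all late iterations accurate and then applies deterministic reasoning (Shashaani, Hashemi, and Pasupathy 2018; Shashaani, Cartis, and Dzahini 2026). Keeping the error small relative to the predicted reduction is also an established device (Conn, Gould, and Toint 2000; Bastin, Cirillo, and Toint 2006). Lemma 3 below is the classical Cauchy-step calculation.

### 2.3 Comparison with the Present Proof

The results of Section 2.2 do not apply directly to STRONG, whose fixed-sample iterations need never become accurate. The proof below handles those iterations and has fewer steps.

1. It needs no preliminary theorem that the radius vanishes, no separate $\liminf$ theorem and no potential function. The single inequality (6) takes their place.
2. It needs no martingale convergence theorem, exponential tail bound or uniform law of large numbers. One second-moment sum controls the sub-algorithm.
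3. It needs no error bound for the fixed-sample models beyond their bias. Those iterations are controlled by the symmetry of the noise and a rescaling of Student's density.

Part of this economy comes from generous sampling in the sub-algorithm. Several of the cited papers also prove complexity bounds, which are not attempted here.

## 3 STOCHASTIC TRUST REGION GRADIENT-FREE METHOD

**Assumption 1.** *The function $g$ is bounded below.*

**Assumption 2.** *The function $g$ is twice differentiable, its gradient is bounded, and $\|\nabla^2g\|\le\beta$.*

**Assumption 3.** *Every model Hessian satisfies $\|H\|\le\kappa$, for a constant $\kappa\ge1$.*

Assumption 2 makes $\nabla g$ Lipschitz with constant $\beta$. CHW do not display their Assumption 3, but describe it as uniform boundedness of the models. Only the Hessian bound is needed here, and truncation enforces it.

CHW's theorem concerns the Cauchy iterates of Stage II. Stage I only supplies their starting point $x^1$, which may be arbitrary.

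**Definition 1.** *Cycle $k\ge1$ is the work done at the center $x^k$. It consists of a main trial $(k,0)$, followed by sub-trials $(k,1),(k,2),\dots$, and ends as soon as a trial is accepted. Trial $(k,i)$ has trust radius $\Delta_{k,i}$, and $\Delta_k=\Delta_{k,0}$.*

**Definition 2.** *Put $\ell=k+i$. A statement holds for late trials if it holds whenever $\ell$ exceeds some finite random bound. The notation $o(\cdot)$ refers to $\ell\to\infty$.*

Within a trial, the center and radius are written $x$ and $\Delta$.

### 3.1 Metamodel Construction

Let $x+u_j$ be the design points used so far in the cycle, listed once per observation. The matrix with rows $u_j^T$ has nonzero orthogonal columns that sum to zero, as for factorial and central composite designs. Put $W_r=\sum_j u_{jr}^2$.

The least-squares gradient $v$ has coordinates $v_r=\sum_j u_{jr}\,(g(x+u_j)+\varepsilon_j)/W_r$. By Taylor's theorem,

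$$v=\nabla g(x)+b+\xi,\qquad |b_r|\le\frac{\beta}{2W_r}\sum_j\|u_j\|^3,\qquad \xi_r=\frac1{W_r}\sum_j u_{jr}\varepsilon_j. \tag{1}$$

**Condition 1 (designs).** *For every $r$, $\sum_j\|u_j\|^3/W_r\to0$ as $\ell\to\infty$. In sub-trials, $W_r\ge\ell^5$.*

To meet it, scale a fixed central composite design to fit inside both the sampling region and the ball of radius $1/\ell$. Its ratio is then at most $C/\ell$ for a constant $C$. In a sub-trial, replicate this newest design until the pooled ratio is at most $2C/\ell$ and $W_r\ge\ell^5$. Main trials need no extra observations.

The Cauchy step $d$ maximizes $-v^Td-\frac12d^THd$ over the nonnegative multiples of $-v$ with $\|d\|\le\Delta$. The maximum $P$ is the *predicted reduction*, and $x+d$ is the *trial point*. Note that $P>0$ unless $v=0$.

### 3.2 Hypothesis Testing Scheme

At a point $z$, let $N_z\ge2$, $\bar G(z)$ and $s_z^2$ be the size, mean and sample variance of its sample in the current cycle. Put $e_z=\bar G(z)-g(z)$. For a candidate $y$, define

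$$D=\bar G(x)-\bar G(y),\qquad S^2=\frac{s_x^2}{N_x}+\frac{s_y^2}{N_y},\qquad \rho=\frac DP,$$

with $\rho=0$ if $P=0$. Fix $0<\eta_0<\eta_1<1$ and $0<\gamma_1<1<\gamma_2$.

**Definition 3.** *A trial is accepted if $\rho\ge\eta_0$ and $D>tS$. Here $t$ is the upper $\alpha_k$-quantile of Student's distribution with $\min_zN_z-1$ degrees of freedom, where $z$ ranges over the points compared in the trial.*

The level $\alpha_k\in(0,1)$ is known when cycle $k$ starts, and $\sum_k\alpha_k$ is bounded by a constant. This also covers CHW's numbering, which skips levels after a call of the sub-algorithm.

### 3.3 Main Algorithm

The main trial uses a fixed number of design observations and a fixed $N\ge2$.

1. Run the design and take $N$ new observations at $x$.
2. Fit the model and take $N$ new observations at $y=x+d$.
3. Multiply the trust and sampling radii by $\gamma_1$ if $\rho<\eta_0$, by $\gamma_2$ if $\rho>\eta_1$, and by $1$ otherwise.
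4. If the trial is accepted, start the next cycle at $x^{k+1}=y$ with the updated radii. Otherwise call the sub-algorithm.

### 3.4 Sub-algorithm

Let $\Psi$ list the center and the trial points of the current cycle.

1. Add design points, refit the model and append $x+d$ to $\Psi$.
2. Allocate further observations to the entries of $\Psi$.
3. Let $y$ be an entry with the smallest sample mean.
4. Update the radii as above. If the trial is accepted, start the next cycle at $x^{k+1}=y$ with these radii. Otherwise repeat.

Each trial draws one batch of design observations and at most one batch at each entry of $\Psi$. A batch is specified before it is drawn and may depend on the whole past.

Three readings of CHW's notation have been made. Models stay centered at $x^k$ throughout the cycle, as in their Theorem 2. The undefined step $d^*_{k_i}$ in their ratio is the current Cauchy step. The undefined standard error in their test is $S$.

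**Condition 2 (allocation).** *In a sub-trial with $P>0$, every $z\in\Psi$ has $N_zP^2\ge\ell^5(1+t^2)$.*

This can be met because $P$ is known before step 2, and $t$ stays bounded as the sample sizes increase.

**Condition 3 (initial radius).** *The first sub-trial has $\Delta_k/\gamma_2\le\Delta_{k,1}\le\gamma_2\Delta_k$.*

The choice $\Delta_{k,1}=\Delta_k$ always qualifies. So does the radius updated by the main trial, provided $\gamma_1\gamma_2\ge1$.

### 3.5 Theoretical Performance

Under Assumptions 1–3 and Conditions 1–2, the following lemmas hold with probability one.

**Lemma 1.** *Along sub-trials, $\|v-\nabla g(x)\|\to0$. Along those with $P>0$,*

$$\max_{z\in\Psi}\left(|e_z|+|t|s_z/\sqrt{N_z}\right)=o(P).$$

**Lemma 2.** *(a) Every late sub-trial with $\rho\ge\eta_0$ is accepted. (b) Every late accepted trial satisfies $g(x)-g(y)\ge\eta_0P/2$.*

**Lemma 3.** *Fix $\epsilon\in(0,1]$, and put $c=\epsilon^2/(8\kappa)$ and $\delta=c(1-\eta_1)/(\beta+\kappa)$. (a) If $\|v\|\ge\epsilon/2$, then $P\ge c\min(1,\Delta)$. (b) Every late sub-trial with $\|\nabla g(x)\|>\epsilon$ and $\Delta\le\delta$ has $\rho>\eta_1$ and is accepted.*

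**Theorem 1.** *Under the noise model of Section 1, Assumptions 1–3 and Conditions 1–3, start Stage II at any point. With probability one, one of the following holds.*

1. *Some cycle $k$ never ends. Then $\nabla g(x^k)=0$ and the trial points of that cycle converge to $x^k$, so their gradients tend to zero.*
2. *Every cycle ends, and $\lim_{k\to\infty}\|\nabla g(x^k)\|=0$.*

Lemma 1 controls the noise in the sub-algorithm. Lemma 2 shows that the sub-algorithm eventually backtracks, shrinking the radius at every rejection, and that late moves truly reduce $g$. Lemma 3 says when backtracking must stop. Theorem 1 gives the two alternatives of CHW's Theorem 4.

### 3.6 Proofs

*Proof of Lemma 1.* Each $\xi_r$ and each $e_z$ has the form $e=\sum_ja_j\varepsilon_j/W$ with $W=\sum_ja_j^2$, and pools at most $i+1\le\ell$ batches. Write the contribution of batch $h$ to the numerator as $\sqrt{w_h}Z_h$, where $w_h$ is its contribution to $W$. Since the batch is specified in advance, $EZ_h^2\le\sigma^2$. Cauchy–Schwarz gives $We^2\le\sum_hZ_h^2$.

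Also, $s_z^2\le 2\sum_j\varepsilon_j^2/N_z$, which is at most twice the sum of the batch averages of $\varepsilon_j^2$. Setting all quantities to zero in trials that do not occur, we get

$$E[W_r\xi_r^2]\le\ell\sigma^2,\qquad E[N_ze_z^2]\le\ell\sigma^2,\qquad E[s_z^2]\le2\ell\sigma^2. \tag{2}$$

For a sub-trial, let

$$U_{k,i}=\|\xi\|^2+P^{-2}\sum_{z\in\Psi}\left(e_z^2+t^2s_z^2/N_z\right),$$

omitting the second term if $P=0$. The list $\Psi$ has at most $2\ell$ entries, so (2) and Conditions 1–2 give

$$EU_{k,i}\le(p\ell+6\ell^2)\sigma^2\ell^{-5}\le(p+6)\sigma^2\ell^{-3}. \tag{3}$$

Fewer than $\ell$ sub-trials have $k+i=\ell$. Hence $\sum U_{k,i}$ has finite expectation, and $U_{k,i}\to0$ almost surely. Finally, $b\to0$ by (1) and Condition 1. ∎

*Proof of Lemma 2.* In a sub-trial with $D\ge\eta_0P>0$, Lemma 1 gives $tS=o(P)$ and $g(x)-g(y)=D+o(P)$. This proves (a), and (b) for sub-trials.

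Suppose a main trial is accepted although $g(x)-g(y)<D/2$. Then $e_x-e_y>D/2$ and $D>\max(0,tS)$, so

$$\sqrt N e_x>ts_x/4\qquad\text{or}\qquad-\sqrt Ne_y>ts_y/4. \tag{4}$$

Condition on the past just before the relevant sample is drawn. Each event in (4) is impossible if the variance at that point is zero. Otherwise it has probability $\Pr(T>t/4)$, where $T$ has Student's density $f(u)\propto(1+u^2/(N-1))^{-N/2}$. Since $f(u/4)\le4^Nf(u)$,

$$\Pr(T>t/4)=\frac14\int_t^\infty f(u/4)\,du\le4^{N-1}\alpha_k. \tag{5}$$

The expected number of such trials is therefore finite. So late accepted main trials have $g(x)-g(y)\ge D/2\ge\eta_0P/2$. ∎

*Proof of Lemma 3.* The step of length $\tau=\epsilon\min(1,\Delta)/(2\kappa)$ along $-v$ is feasible. Thus $P\ge\tau\epsilon/2-\kappa\tau^2/2\ge\tau\epsilon/4$, which is (a).

In (b), Lemma 1 gives $\|v\|\ge\epsilon/2$, so $P\ge c\Delta$. The choice of $y$, Lemma 1 and Taylor's theorem give

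$$D\ge\bar G(x)-\bar G(x+d)\ge P-\|v-\nabla g(x)\|\Delta-\tfrac12(\beta+\kappa)\Delta^2-o(P).$$

Hence $\rho\ge1-(1-\eta_1)/2-o(1)>\eta_1$, and Lemma 2(a) applies. ∎

*Proof of Theorem 1.* Suppose cycle $k$ never ends. By Lemma 2(a), its late trials all have $\rho<\eta_0$. The radius therefore tends to zero, and the trial points tend to $x^k$. Lemma 3(b) forces $\nabla g(x^k)=0$.

Now suppose every cycle ends. By Lemma 2(a), the radii of the sub-trials decrease within each late cycle. Condition 3 then gives $\|x^{k+1}-x^k\|\le\gamma_2\Delta_k$ for late $k$.

Fix $\epsilon\in(0,1]$ and let $K=\{k:\|\nabla g(x^k)\|>\epsilon\}$. For late $k\in K$,

$$\Delta_{k+1}\ge\min(\Delta_k,\gamma_1\delta). \tag{6}$$

To see this, let $\Delta$ be the radius of the accepted trial, so that $\Delta\le\Delta_{k+1}\le\gamma_2\Delta$. Inequality (6) is clear if this is the main trial or if $\Delta>\gamma_1\delta$. Otherwise it is the first sub-trial, because a preceding sub-trial would have had radius $\Delta/\gamma_1\le\delta$ and been accepted. Lemma 3(b) and Condition 3 then give $\Delta_{k+1}=\gamma_2\Delta_{k,1}\ge\Delta_k$.

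Put $m_k=\min(1,\Delta_k)$ if cycle $k$ occurs and $k\in K$, and $m_k=0$ otherwise. Let $B_k$ be the event that $\xi^T\nabla g(x^k)\ge0$ in the main trial. By symmetry, $B_k$ has probability at least $1/2$ given the history before cycle $k$.

For late $k\in K$, the accepted trial has $\|v\|\ge\epsilon/2$ on $B_k$. For a main trial this follows from (1), since $\|\nabla g(x^k)+\xi\|>\epsilon$ and $b\to0$. For a sub-trial it follows from Lemma 1. By (6), the accepted radius is at least $\gamma_1\delta m_k/\gamma_2$. Lemmas 2(b) and 3(a) now give, for all late $k$,

$$g(x^k)-g(x^{k+1})\ge\frac{\eta_0c\gamma_1\delta}{2\gamma_2}\,m_k\mathbf 1_{B_k}.$$

As $g$ is bounded below, the sums $M_k=\sum_{j<k}m_j\mathbf 1_{B_j}$ are bounded.

Both $m_k$ and $M_k$ are known when cycle $k$ starts. Taking expectations over the whole probability space, we get for each positive integer $L$

$$E\sum_km_k\mathbf 1_{\{M_k\le L\}}\le2E\sum_km_k\mathbf 1_{B_k}\mathbf 1_{\{M_k\le L\}}\le2(L+1).$$

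So $\sum_km_k<\infty$ almost surely on the event that $(M_k)$ is bounded. Consequently $\sum_{k\in K}\Delta_k<\infty$.

By (6), $K$ cannot then contain all large integers. Follow the iterates from a late index $k$ to the first index at or after $k$ that is outside $K$. The Lipschitz bound gives

$$\|\nabla g(x^k)\|\le\epsilon+\beta\gamma_2\sum_{j\in K,\ j\ge k}\Delta_j .$$

The sum tends to zero. Taking $\epsilon=1,\frac12,\frac13,\dots$ completes the proof. ∎

**Remark.** If $\inf_x\sigma_x>0$, Condition 1 is needed only in sub-trials. Redefine $B_k$ as the event that $e_x\le-1$ and $e_y\ge0$ in the main trial. Its conditional probability is at least some constant $q>0$, and a main trial accepted on $B_k$ reduces $g$ by at least $1\ge m_k$. The proof then applies with $1/q$ in place of $2$.

In this case Stage I also ends almost surely. Each of its passes compares two new means whose expectations differ by a bounded amount, so it exits with probability bounded away from zero.

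## 4 COUNTEREXAMPLES

Each case drops one condition and keeps the other two.

**Case 1: unrestricted designs.** Let $g(x)=\sin x$ and $\sigma=0$. Take $x^1=0$, $\gamma_1=1/3$, trust radius $5\pi/2$ and sampling radius $3\pi/2$, and start the sub-algorithm with the same radii. Let trial $j$ add the design points $\pm h_j$, where $h_j$ is its sampling radius.

Then $H=0$ by symmetry, and $v$ has the sign of $\sum_jh_j\sin h_j$. The terms with $h_j=3\pi/2$ equal $-3\pi/2$, while the later ones total at most $3\pi/4$. Inductively, $v<0$ and $d=\Delta$ in every trial, and the trial points are $5\pi/2,\,5\pi/2,\,5\pi/6,\,5\pi/18,\dots$. All have $g>0$, so every trial has $\rho\le0$. The cycle never ends, and the gradients at its trial points tend to $1$.

**Case 2: unrestricted initial radius.** Let $g(x)=\arctan x$ and $\sigma_x\equiv1$, with model Hessians truncated to satisfy Assumption 3. Let the sub-algorithm inherit the radius updated by the main trial. The first paragraph of the proof of Theorem 1 does not use Condition 3. Since $g$ has no stationary point, every cycle ends.

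Let $I_k$ indicate that $e_x<-4$ and $e_y\ge0$ in the main trial. These indicators are independent, with a common mean $q>0$ depending only on $N$. If $I_k=1$, then $D<\pi-4<0$ and the radius shrinks. Lemma 2(a) gives, for late $k$,

$$\Delta_{k+1}\le\gamma_2^2\gamma_1^{I_k}\Delta_k,\qquad|x^{k+1}-x^k|\le\gamma_2\Delta_k .$$

Choose $\gamma_1$ with $\gamma_2^2\gamma_1^q<1$. By the strong law of large numbers, $\Delta_k$ decays geometrically. Thus $x^k$ almost surely converges to a finite point, where $g'>0$. Huang and Zhang (2026) study a related failure of probabilistic direct search.

**Case 3: unrestricted allocation.** CHW require only that new points be sampled and that every sample size diverge in an infinite call. Keep $g$, the noise and $I_k$ from Case 2, but take $\Delta_{k,1}=\Delta_k$ and any $\gamma_1,\gamma_2$. Choose an integer $J$ with $\gamma_2\gamma_1^{qJ}<1$.

In the first $J$ sub-trials of a cycle with $I_k=1$, give the center no new observations and every other entry $\ell^5$ of them. In all other sub-trials follow Condition 2, adding at least one observation per entry. This rule meets CHW's requirement.

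In the exceptional sub-trials, the center's mean is below $\pi/2-4<-2$. The errors of the other means tend to zero by the calculation in (2)–(3), so those means eventually exceed $-2$. Late exceptional sub-trials therefore have $y=x$ and shrink the radius. The lemmas still hold for the remaining trials. Hence every cycle ends, and $\Delta_{k+1}\le\gamma_2\gamma_1^{JI_k}\Delta_k$ for late $k$. As in Case 2, the iterates almost surely converge to a nonstationary point.

## 5 CONCLUDING REMARKS

Under Conditions 1–3, the convergence of Stage II rests on two facts. The $t$-test eventually guarantees half of the observed reduction, even with a fixed sample size. The sub-algorithm eventually becomes a backtracking search that cannot collapse the radius where the gradient is large. Some restriction on each of the three open choices is unavoidable, but the particular conditions used here are only claimed to be sufficient. The growth rate $\ell^5$ was chosen to keep the proof short and is not a practical recommendation.

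## REFERENCES

Bandeira, A. S., K. Scheinberg, and L. N. Vicente. 2014. Convergence of trust-region methods based on probabilistic models. *SIAM Journal on Optimization* 24:1238–1264. Numbering as in arXiv:1304.2808.

Bastin, F., C. Cirillo, and P. L. Toint. 2006. An adaptive Monte Carlo algorithm for computing mixed logit estimators. *Computational Management Science* 3:55–79.

Chang, K.-H., L. J. Hong, and H. Wan. 2007. Stochastic trust region gradient-free method (STRONG): A new response-surface-based algorithm in simulation optimization. *Proceedings of the 2007 Winter Simulation Conference*.

Chang, K.-H., L. J. Hong, and H. Wan. 2013. Stochastic trust-region response-surface method (STRONG): A new response-surface framework for simulation optimization. *INFORMS Journal on Computing* 25:230–243.

Chang, K.-H., and H. Wan. 2009. Stochastic trust region response surface convergent method for generally-distributed response surface. *Proceedings of the 2009 Winter Simulation Conference*.

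Chen, R., M. Menickelly, and K. Scheinberg. 2018. Stochastic optimization using a trust-region method and random models. *Mathematical Programming* 169:447–487.

Conn, A. R., N. I. M. Gould, and P. L. Toint. 2000. *Trust-region methods*. SIAM.

Dzahini, K. J., S. Shashaani, and C. Cartis. 2026. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part I: Common random numbers meet supermartingales. arXiv:2611.10296.

Huang, C., and Z. Zhang. 2026. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320.

Shashaani, S., C. Cartis, and K. J. Dzahini. 2026. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part II: A new pathwise analysis with randomized subspaces. arXiv:2611.18174.

Shashaani, S., F. S. Hashemi, and R. Pasupathy. 2018. ASTRO-DF: A class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization. *SIAM Journal on Optimization* 28:3145–3176.
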